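# Selecting a Perfectly Representative Sample: The Best Exponent Is the Sum of the Orders of the Moments, Unless Wide-Clause SAT Has Faster Algorithms

Claude

*Autonomous unpublished manuscript*

***Abstract*—Selecting a sample that reproduces the moments of a population is known to be NP-hard. Suppose, however, that the data on the $N$ objects are integers bounded by $W$, and that we fix a list of moments that includes the means. Then dynamic programming finds such a sample, if one exists, in time $N^{O(1)}W^{K+o(1)}$, where $K$ is the sum of the orders of these moments.**

**We show that $K$ cannot be lowered for any such list, unless satisfiability of CNF formulas with $m$ variables and up to $2^{m^{1/20}}$ clauses of unrestricted width can be decided in time $O(2^{cm})$ for some $c<1$. For a single characteristic, the exponent is 3 for the mean and variance, and $d(d+1)/2$ for the first $d$ moments.**

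**With no unproven assumption, we also show that $K$ is the best exponent for the size of linear programs that describe these samples exactly.**

## I. Introduction to the problem

A survey can reach only a part of a population, and we would like this part to look like the whole. A natural requirement is that the two have the same means, the same variances, and perhaps the same covariances and higher moments. Gamez, Modave, and Kosheleva [9] proved that finding the best sample is NP-hard. Their result holds for means and even central moments, for every way of measuring the mismatch, and for every relative sample size $1/2,1/4,1/6,\ldots$

Their reduction uses exponentially large numbers, while ages and incomes are recorded with only a few digits. If the values are integers bounded by $W$, we can tabulate all attainable power sums. Up to factors polynomial in the population size, a sum of $j$-th powers takes $W^j$ values. So the table has about $W^K$ entries, where $K$ is the sum of the orders of the moments. How far the hardness result can be strengthened thus depends on whether this exponent is necessary.

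One might expect that it is not. With one characteristic, an object carries only $\log W$ bits, and its first power determines all the others. Moreover, in [9], all the difficulty lies in the means; the other moments then match automatically.

In this paper, we show that each moment of order $j$ does cost a full factor $W^j$. For general algorithms, we prove this under a hypothesis about satisfiability. For linear programs, we prove it unconditionally.

*Comment.* The closest quantitative results concern linear constraints. Abboud, Bringmann, Hermelin, and Shabtay [1] obtained the exponent 1 for subset sum, and Jansen and Rohwedder [12] extended this to several equations. For one characteristic, such results give only the exponent 1, however many moments we match. Prescribing many power sums is known to be NP-hard, by Gandikota, Ghazi, and Grigorescu [10] and, over finite extension fields, by Wan and Zhang [16]. These papers do not determine the dependence on $W$. Superpolynomial lower bounds on linear programs for knapsack are also known [14]. To our knowledge, the optimal exponent was not known even for one mean and one variance.

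*Comment.* The bounds in [1], [12] assume the Strong Exponential Time Hypothesis for clauses of bounded width. Refutations of the Exponential Time Hypothesis, and hence of this stronger one, were announced in 2026 [7], [13]. Exhaustive search has also been beaten for constraints of each fixed degree [2]. We therefore assume hardness only for clauses of *unrestricted* width. As far as we know, this assumption has not been refuted.

## II. Formulation of the problem in exact terms

**Definition 1.** *A* population *is a list of vectors $x_1,\ldots,x_N\in\mathbb Z^k$. Its* range *$W$ is the least integer $W\ge2$ that bounds all coordinates in absolute value. A* sample *is a non-empty set $I\subseteq\{1,\ldots,N\}$.*

For a tuple $\alpha=(\alpha_1,\ldots,\alpha_k)$ of non-negative integers, we write $|\alpha|=\sum\alpha_j$ and $\alpha!=\prod\alpha_j!$, and $x^\alpha$ denotes the corresponding monomial in the coordinates of $x$. The unit vectors are $e_1,\ldots,e_k$. Logarithms are binary.

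**Definition 2.** *A* moment list *is a finite set $A$ of non-zero tuples $\alpha$ that contains $e_1,\ldots,e_k$. Its* weight *and* order *are*
$$K=\sum_{\alpha\in A}|\alpha|,\qquad D=\max_{\alpha\in A}|\alpha|.$$
*The list is* closed *if, with each $\alpha$, it contains every non-zero $\beta$ with $\beta\le\alpha$ coordinatewise.*

**Definition 3.** *The* statistics tuple *$t(I)$ consists of the coordinates of the mean $E(I)=\frac1{|I|}\sum_{i\in I}x_i$ and of the central moments*
$$\frac1{|I|}\sum_{i\in I}(x_i-E(I))^\alpha,\qquad \alpha\in A,\ |\alpha|\ge2.$$
*For the whole population, we write $E$ and $t$. A sample is* perfect *if $t(I)=t$.*

Since the means are on the list, $I$ is perfect if and only if
$$\frac1{|I|}\sum_{i\in I}(x_i-E)^\alpha=\frac1N\sum_{i=1}^N(x_i-E)^\alpha\quad\text{for all }\alpha\in A.\tag{1}$$

As in [9], a *distance function* is any $\rho$ that is zero on equal tuples and positive on different ones.

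**Definition 4.** *Given a population and a size $n$, the* perfect sample problem *asks whether a perfect sample of size $n$ exists. The* selection problem for $\rho$ *asks for a sample of size $n$ that minimizes $\rho(t(I),t)$. In the problems of* relative size $1/P$*, we require $N=Pn$.*

We will reduce from the following problem.

**Definition 5.** *In the* low-degree equation problem*, we are given a multilinear polynomial $f$ in $m$ variables, of degree at most $q=\lfloor m^{1/10}\rfloor$, whose coefficients are integers of absolute value at most $m^{2q}$. We must decide whether $f(y)=0$ for some $y\in\{0,1\}^m$.*

**Definition 6.** *The* CNF hypothesis *states that for no $c<1$ can we decide, in time $O(2^{cm})$, the satisfiability of CNF formulas with $m$ variables and at most $2^{m^{1/20}}$ clauses of arbitrary width.*

*Comment.* This hypothesis follows from the more familiar one that no single $c<1$ works for every polynomial bound on the number of clauses.

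## III. Main results

Throughout, the moment list $A$ and the integer $P\ge2$ are fixed and arbitrary. The first proposition records the standard upper bound.

**Proposition 1.** *A perfect sample of a given size can be found, or shown not to exist, in time $N^{O(1)}W^{K+o(1)}$. If $A$ is closed, the same bound holds for the selection problem for every $\rho$ whose values can be compared in polynomial time.*

**Proposition 2.** *Suppose that the perfect sample problem of relative size $1/P$ can be solved in time $N^{O(1)}W^\kappa$, where $\kappa\ge0$. Then, for every $\varepsilon>0$, the low-degree equation problem can be solved in time $O(2^{(\kappa/K+\varepsilon)m})$.*

**Proposition 3.** *Assume the CNF hypothesis, and let $\kappa<K$. Then neither the perfect sample problem nor the selection problem for any distance function can be solved in time $N^{O(1)}W^\kappa$, even for relative size $1/P$.*

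Here are some values of the exponent. The first three rows are the three problems of [9].

| Statistics of $k$ characteristics | $K$ |
|---|---|
| means | $k$ |
| means and variances | $3k$ |
| means and even central moments up to order $2d$ | $k(d^2+d+1)$ |
| means, variances, and covariances | $k(k+2)$ |
| first $d$ moments of each characteristic | $kd(d+1)/2$ |

*Comment.* All these lists are closed, except for the third one with $d\ge2$. For a list that is not closed, $K$ is still the largest lower bound that can hold for every $\rho$, since Proposition 1 handles the distance that takes only the values 0 and 1. For other efficiently comparable distances, trying every possible sample mean gives the upper bound $K+k$. We do not close this gap.

## IV. Proof of Propositions 1–3

### A. The upper bound

Process the objects one by one. As the state, keep the number of objects selected so far and their sums $\sum(Nx_i-NE)^\alpha$, $\alpha\in A$. Each sum is an integer of absolute value at most $N(2NW)^{|\alpha|}$. We get an acyclic graph with $N^{O(1)}W^K$ vertices and edges, whose paths from the initial state to the last layer correspond to subsets.

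By (1), the perfect samples of size $n$ are the paths that end in one particular state. If $A$ is closed, the binomial formula recovers $t(I)$ from the final state, so it suffices to compare the reachable final states with $n$ selected objects. Proposition 1 is proven.

### B. Main idea of the lower bound

We will store an assignment of $m$ variables in the power sums of numbers that have only about $m/K$ bits. Two observations make this possible.

First, suppose that we agree to ignore a small fraction of the base-$p$ digits. Then the powers of a single number can have any two of the remaining digits prescribed, and all other remaining digits equal to zero. The values of the ignored digits can be guessed.

Second, if $p^L$ divides $x$, then $p^{jL}$ divides $x^j$. So an object that has nothing to write at the prime $p$ spends only $L$ of its own digits to leave $jL$ digits of the $j$-th power sum untouched. We will use many primes, and each object will write at only a few of them.

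We fix $0<\eta\le1/3$. All constants may depend on $A$, $P$, and $\eta$. Asymptotic notation refers to $m\to\infty$; small instances are solved by exhaustive search.

### C. Reduction, first step: writing digits at one prime

**Lemma 1.** *Let $v=(v_\alpha)_{\alpha\in A}$ be indeterminates. There are $U_1,\ldots,U_k\in\mathbb Q[v][X,X^{-1}]$ such that, for every $\alpha\in A$, the coefficient of $X^0$ in $U^\alpha$ is $v_\alpha$.*

*Proof.* For each $\alpha\in A$, with $j=|\alpha|$, take new variables and form the $j$ *pieces*
$$X_{\alpha,1},\ \ldots,\ X_{\alpha,j-1},\ \frac{\theta_\alpha}{X_{\alpha,1}\cdots X_{\alpha,j-1}}.$$
Distribute them so that $U_i$ receives $\alpha_i$ of them, and let $U_i$ be the sum of all the pieces that it receives.

A product of pieces is free of the $X$-variables exactly when, for each $\beta$, it uses all the pieces of $\beta$ equally often. So the part of $U^\alpha$ free of these variables is $\alpha!\,\theta_\alpha$ plus a polynomial in the $\theta_\beta$ with $|\beta|<|\alpha|$. By induction on $|\alpha|$, we choose $\theta_\alpha\in\mathbb Q[v]$ to make this part equal to $v_\alpha$.

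Finally, replace the $X$-variables by $X,X^{2D+1},X^{(2D+1)^2},\ldots$ Their exponents in $U^\alpha$ lie in $[-D,D]$, so no non-constant monomial becomes constant. ∎

Call an integer vector *$H$-sparse* if it has at most two non-zero entries, each of absolute value at most $H$.

**Lemma 2.** *There are positive integer constants $L,S,c_0$, with $(1-\eta)KL\le S\le KL$, for which the following holds. Let $g,H,p$ be positive integers with $p\ge c_0gH$. We can assign*

- *to each $H$-sparse $z\in\mathbb Z^S$, a vector $u(z)\in\mathbb Z^k$, with $u(0)=0$, and*
- *to each $b\in\mathbb Z^S$ with entries bounded by $H$, a list $\mathcal T(b)$ of at most $p^{\eta L}$ integer tuples $(\tau_\alpha)_{\alpha\in A}$,*

*so that $H$-sparse vectors $z_1,\ldots,z_g$ add up to $b$ if and only if some $\tau\in\mathcal T(b)$ satisfies*
$$\sum_{i=1}^g u(z_i)^\alpha\equiv\tau_\alpha\pmod{p^{|\alpha|L}}\quad\text{for all }\alpha\in A.\tag{2}$$
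*Both $u(z)$ and $\mathcal T(b)$ are computable in time $p^{O(1)}$.*

*Proof.* Take $U$ from Lemma 1, and let $Q$ be a common denominator of its coefficients. Let the integer $c\ge1$ bound the degrees in $v$ and the absolute values of the exponents of $X$ in all $U^\alpha$, $\alpha\in A$.

*The ignored positions.* To the integer triples $(i,j,h)$ with $0\le i,j\le c$ and $1\le|h|\le c$, assign distinct primes $\pi_{ijh}>c$, so large that
$$\delta=\sum\frac1{\pi_{ijh}}\le\frac{\eta}{2(c+2)K}.$$
Let $\Pi$ be their product, and let $R=c\Pi$. Let $C$ be the set of non-negative integers divisible by at least one of these primes. (Small sets that contain a translate of every short pattern are studied in [3]; $C$ is a variant of this idea.)

A *slot* is a pair $(\alpha,s)$ such that $\alpha\in A$, $|\alpha|R\le s<|\alpha|L$, and none of $s-c-1,\ldots,s$ belongs to $C$. The number $S$ of slots is at most $KL$ and at least
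$$KL-KR-(c+2)(\delta KL+O(1)),$$
where $O(1)$ does not depend on $L$. For large $L$, this is at least $(1-\eta)KL$. We index the coordinates of $\mathbb Z^S$ by slots.

*The vector $u(z)$.* Let $z\ne0$ vanish outside the slots $(\alpha',s')$ and $(\alpha'',s'')$. By the Chinese remainder theorem, there is an integer $\nu\in[0,\Pi)$ with
$$is'+js''+h\nu\equiv0\pmod{\pi_{ijh}}$$
for all triples. Define $u(z)=Qp^RU$, evaluated at
$$X=p^\nu,\qquad v_\alpha=\sum_s z_{\alpha,s}\,p^{s-|\alpha|R}.$$
Since $R\ge c\nu$, this vector is integral.

Expand $u(z)^\alpha$. A term that contains $X^h$, $h\ne0$, carries $p$ to a non-negative exponent congruent modulo $\Pi$ to some $is'+js''+h\nu$. This exponent belongs to $C$. The other terms are given by Lemma 1. Hence
$$u(z)^\alpha=Q^{|\alpha|}\sum_s z_{\alpha,s}\,p^s+\sum_{l\in C}\gamma_{\alpha,l}\,p^l,\tag{3}$$
with finitely many non-zero integers $\gamma_{\alpha,l}$, bounded by $c_1H^c$ for a constant $c_1$. Formula (3) also holds for $z=0$. We take $c_0>\max(c_1,2Q^D)$. Then $gc_1H^c\le p^c$.

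*The list.* Let $\mathcal T(b)$ consist of all tuples
$$\tau_\alpha=Q^{|\alpha|}\sum_s b_{\alpha,s}\,p^s+\sum_{l\in C,\ l<|\alpha|L}\gamma_{\alpha,l}\,p^l$$
with integers $|\gamma_{\alpha,l}|\le p^c$. For large $L$, their number is at most $p^{(c+1)(\delta KL+O(1))}\le p^{\eta L}$. If $\sum z_i=b$, then adding up (3) gives (2).

Conversely, suppose that (2) holds but $w=\sum z_i-b\ne0$. Choose a slot $(\alpha,s)$ with $w_{\alpha,s}\ne0$ and with the smallest $s$. Then
$$Q^{|\alpha|}w_{\alpha,s}\,p^s+\sum_{0\le l\le s-c-2}\gamma'_l\,p^l\equiv0\pmod{p^{s+1}},\qquad|\gamma'_l|\le2p^c.$$
The sum over $l$ is divisible by $p^s$ and has absolute value at most $4p^{s-2}<p^s$, so it is zero. Thus $p$ divides $Q^{|\alpha|}w_{\alpha,s}$. But this number is non-zero and has absolute value at most $2Q^DgH<p$, a contradiction. ∎

### D. Reduction, second step: a sparse linear system

Let $f$ be an instance of the low-degree equation problem. Lemma 2 lets an object write only two digits at each prime, while a monomial may involve any $q$ variables. We therefore first spread the variables by a batch code, in the sense of [11], built from parity checks along lines (cf. [4]).

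*Cells.* Let $a=\lceil m^{1/5}\rceil$, and let $\ell$ be the least prime with $Sa(\ell^2-q^2\ell)\ge m$. By the prime number theorem,
$$Sa\ell^2=(1+o(1))m,\qquad \ell=\Theta(m^{2/5}).\tag{4}$$
The points of the plane $\mathbb F_\ell^2$ will be called *sites*. A *cell* is a pair consisting of a site and a slot. A *filling* puts into each cell an $a$-bit word, which we also read as an integer in $[0,2^a)$.

Fix $q^2$ directions in the plane. For each slot and each line in one of these directions, we impose a *parity check*: the bitwise XOR of the corresponding $\ell$ words is zero. A filling is *legal* if it passes all the checks.

Legal fillings form a binary linear space of dimension at least $Sa(\ell^2-q^2\ell)\ge m$. So Gaussian elimination finds $m$ bit positions on which legal fillings take all $2^m$ values. We identify these bits with $y_1,\ldots,y_m$.

*Scopes.* Let $\Gamma$ be a set of at most $q$ variables. Go through the cells $(i,\sigma)$ that contain them. For each one, choose a line through the site $i$, in one of our directions not yet used for $\Gamma$, that contains no intersection point of two earlier lines other than possibly $i$. At most $\binom q2<q^2$ directions are forbidden, so such a line exists. Put the cells $(i',\sigma)$, for all $i'\ne i$ on this line, into the *scope* of $\Gamma$.

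In a legal filling, the XOR of these cells recovers the word in $(i,\sigma)$. The scope has at most $q\ell$ cells. By the choice of the lines, at most two of them lie at any one site.

*Options.* We form the following *groups* of *options*:

- for each set $\Gamma$ of at most $q$ variables, including the empty set, all ways to fill its scope;
- for each parity check, all ways to fill its $\ell$ cells so that the check is passed;
- for each cell, all ways to fill this cell.

Options of the last kind are *masters*; the others are *readers*. The number of groups is $g=m^{O(q)}$, and the number of options is $N_0\le g2^{aq\ell}=2^{o(m)}$. Let $\lambda_\omega$ be the number of reader groups that involve the cell $\omega$, and let $G=g+1$.

*Equations.* We impose the following equations on a set $J$ of $g$ options. In each of them, the contributions of the options from $J$ must add up to the stated value.

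1. There is one equation for each cell $\omega$. A reader that puts $w$ into $\omega$ contributes $1+G^2w$. A master that puts $w$ into $\omega$ contributes $G-\lambda_\omega G^2w$. The required value is $\lambda_\omega+G$.
2. Write $w^2=\mathrm{lo}(w)+2^a\,\mathrm{hi}(w)$, with both parts in $[0,2^a)$. A reader contributes the sum of $\mathrm{lo}(w)$ over its words. A master of $\omega$ contributes $-\lambda_\omega\,\mathrm{lo}(w)$. The required value is 0. A second equation does the same for $\mathrm{hi}$.
3. A reader from the group of $\Gamma$ contributes the coefficient of $\prod_{i\in\Gamma}y_i$ in $f$, provided that all the variables of $\Gamma$, as recovered from its words, equal 1. The required value is 0.

All other contributions are zero. The use of convexity in the next lemma goes back to Behrend [6]; its use for making copies of a variable agree is from [1].

**Lemma 3.** *A set of $g$ options satisfies these equations if and only if it is the set of all options that agree with some legal filling for which $f(y)=0$.*

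*Proof.* The "if" part follows by substitution.

Conversely, let $J$ satisfy the equations. All counts of options are smaller than $G$. So, considering the equation of $\omega$ modulo $G$ and then modulo $G^2$, we see that $J$ contains exactly $\lambda_\omega$ readers of $\omega$ and exactly one master of $\omega$. Let $w_\omega$ be the master's word. The same equation now says that the readers' words $w_{o,\omega}$ add up to $\lambda_\omega w_\omega$. Therefore
$$\sum_{o,\omega}(w_{o,\omega}-w_\omega)^2=\sum_{o,\omega}w_{o,\omega}^2-\sum_\omega\lambda_\omega w_\omega^2=0,$$
by the equations for lo and hi.

Thus every option in $J$ agrees with the filling $(w_\omega)$. A group has at most one such option. Since $|J|=g$, every group has one, and it belongs to $J$. In particular, the filling is legal. The last equation then states that $f(y)=0$. ∎

We place the three equations that do not belong to cells at three new sites, one at each, and fill the other slots there with $0=0$. There are now $r=\ell^2+3$ sites.

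At site $i$, an option $o$ contributes a vector $z_{o,i}\in\mathbb Z^S$, and the required sum is some $b_i\in\mathbb Z^S$. All entries are bounded by a number $H=2^am^{O(q)}$, $H\ge2^a$. Every $z_{o,i}$ is $H$-sparse. For each option, at most $q\ell+3=o(r)$ of these vectors are non-zero.

### E. Reduction, third step: combining the primes

Let $p_1<\cdots<p_r$ be the first $r$ primes above $c_0gH$. Since $q\log m=o(a)$, each of them is $2^{(1+o(1))a}$, and they can be found in time $2^{o(m)}$. Let $u_i$ and $\mathcal T_i$ be given by Lemma 2 for $p_i$.

For each option $o$, let $x_o\in\mathbb Z^k$ be the least non-negative solution of the congruences
$$x_o\equiv u_i(z_{o,i})\pmod{p_i^{DL}}\quad\text{if }z_{o,i}\ne0,\qquad x_o\equiv0\pmod{p_i^{L}}\quad\text{if }z_{o,i}=0.$$
In both cases,
$$x_o^\alpha\equiv u_i(z_{o,i})^\alpha\pmod{p_i^{|\alpha|L}}\quad\text{for all }\alpha\in A.\tag{5}$$
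By (4), the coordinates of $x_o$ are bounded by
$$V=p_r^{DL(q\ell+3)}\prod_{i=1}^r p_i^L=2^{o(m)}\prod_{i=1}^r p_i^L=2^{(1+o(1))mL/S}.\tag{6}$$

Call an integer tuple $(\tau_\alpha)$ a *target* if $0\le\tau_\alpha\le gV^{|\alpha|}$ and, for every $i$, it agrees modulo the numbers $p_i^{|\alpha|L}$ with some tuple from $\mathcal T_i(b_i)$.

There are at most $\prod p_i^{\eta L}\le V^\eta$ ways to choose the residues. By (6), each choice leaves $2^{o(m)}$ targets. So we can list all the targets in time $V^\eta2^{o(m)}$.

By (5) and Lemma 2, *a set $J$ of $g$ options satisfies the equations of Subsection D if and only if $\left(\sum_{o\in J}x_o^\alpha\right)_{\alpha\in A}$ is a target.*

### F. Reduction, fourth step: completing the population

In sample selection, the target is dictated by the population. So we add objects that produce the desired target and leave no freedom in their own selection. For this, we use Prouhet's classical alternating cubes, which also serve to correct moments in [10].

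**Lemma 4.** *For each target $\tau$, we can construct, in time $2^{o(m)}$, a population with $N=2^{o(m)}$ and $V\le W\le V^{1+o(1)}$. Its objects are the $N_0$ options and two further non-empty sets,* In *and* Out*. Its perfect samples of size $N/P$ are exactly the sets $J\cup\mathrm{In}$, where $J$ consists of $g$ options and*
$$\sum_{o\in J}x_o^\alpha=\tau_\alpha\quad\text{for all }\alpha\in A,\tag{7}$$
*together with the complements of these sets if $P=2$.*

*Proof.* Let $F=2\cdot D!$ and $F_j=F^{D-j}$. Multiply each $x_o$ by $F_1$ and each $\tau_\alpha$ by $F_1^{|\alpha|}$; this preserves (7). Replace $V$ by a power of two between $F_1V$ and $2F_1V$. Let $B$ be the least power of two above $(N_0+\log V)^2$, so that $B=V^{o(1)}$. Put
$$Z=F^{D^2}BV,\qquad Y=B^3V,\qquad V_j=B^{D^2+3D+j}V.$$
The population will have $N=O(N_0+\log V)=o(B)$ objects.

*Cubes.* Let $\alpha\in A$ with $j=|\alpha|\ge2$, and let $0\le\nu\le j\log V_j$ be an integer. We can write $2^\nu$ as a product of $j$ powers of two, each in $[1,V]\cup[Y,V_j]$. Indeed, first make the exponents as equal as possible. If some factor lies strictly between $V$ and $Y$, then all of them lie in $[V,Y]$. In that case, divide all but one by $B^3$, and multiply the last one by $B^{3(j-1)}$.

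Multiply the factors by $F_j$, and take them as the lengths of vectors $h_1,\ldots,h_j$, of which $\alpha_i$ point along $e_i$. The *cube* of $(\alpha,\nu)$ is the multiset of the $2^j$ points $\pm h_1\pm\cdots\pm h_j$. The parity of the number of minus signs splits it into an even half and an odd half. Each half adds up to zero.

For every shift $\xi$ and every $\beta$ with $|\beta|\le j$,
$$\sum_{x\text{ even}}(\xi+x)^\beta-\sum_{x\text{ odd}}(\xi+x)^\beta=\begin{cases}2^j\alpha!\,F_j^j\,2^\nu&\text{if }\beta=\alpha,\\0&\text{otherwise,}\end{cases}\tag{8}$$
because only the terms that contain each of the $j$ signs exactly once survive. An *exchange* replaces one half of a shifted cube by a second copy of its other half. It changes the power sums of order at most $j$ by the amounts (8), with the sign of our choice.

Let $\mathcal C$ be the multiset union of all the cubes. It has $O(\log V)$ points.

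*The population.* Let $n=|\mathcal C|+N_0+1$.

- The option $o$ is an object with the value $x_o$.
- In has $n-g$ objects. They are $\mathcal C$ and some zero vectors, all shifted by $Ze_1$, and one *balancing* object.
- Out has $(P-1)n-N_0+g$ objects. They are $P-1$ copies of $\mathcal C$ and at least one zero vector, all shifted by $BZe_1$, and one balancing object.

Thus $N=Pn$. We choose the balancing objects so that In adds up to $-(\tau_{e_1},\ldots,\tau_{e_k})$ and the whole population adds up to zero. Their coordinates are multiples of $F_1$ and are $O(NBZ)=o(Y)$. The range is at least $BZ$ and at most $O(V_D)$, as required, and exchanges preserve these bounds.

*Correcting the moments.* Consider the defects
$$\Delta_\alpha=\sum_{\text{all}}x^\alpha-P\Big(\tau_\alpha+\sum_{\rm In}x^\alpha\Big)=\sum_o x_o^\alpha-P\tau_\alpha+\sum_{\rm Out}x^\alpha-(P-1)\sum_{\rm In}x^\alpha.$$
They vanish for $|\alpha|=1$. For $j=2,\ldots,D$ in turn, we remove the defects of order $j$ by exchanges in one copy of $\mathcal C$ in Out.

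When we reach order $j$, each defect of this order is a multiple of $F_{j-1}^j$ and is $o(V_j^j)$. To see this, split it into three parts.

- The options, the target, the shifted zeros, and the balancing objects contribute a multiple of $F_1^j$ of size $o(Y^j)$.
- Before any exchange, a point $x\in\mathcal C$ contributes $(P-1)\big[(x+BZe_1)^\alpha-(x+Ze_1)^\alpha\big]$. This is a multiple of $Z$, and hence of $F_{j-1}^j$. The total is $O(NBZ\,V_D^{j-1})=o(YB^{D^2}V_j^{j-1})=o(V_j^j)$.
- Earlier exchanges involve points whose coordinates are multiples of $F_{j-1}$ of size $O(V_{j-1})$. They contribute $O(NV_{j-1}^j)=o(V_j^j)$.

Since $2^j\alpha!\,F_j^j$ divides $F_{j-1}^j$, the ratio $|\Delta_\alpha|/(2^j\alpha!\,F_j^j)$ is an integer below $V_j^j$. Its binary digits tell us in which cubes $(\alpha,\nu)$ to make exchanges. By (8), this removes $\Delta_\alpha$ and changes no other defect of order at most $j$.

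In the end, all the defects vanish and $E=0$. By (1), a set $J\cup\mathrm{In}$ is a perfect sample of size $n$ exactly when $|J|=g$ and (7) holds. For $P=2$, formula (1) also shows that complements of such samples are perfect.

*There are no other perfect samples.* Give each object an integer *tag*:

- options get 0;
- objects of In get 1, except for the balancing object, which gets $-(|\mathrm{In}|-1)$;
- objects of Out get $B$, except for the balancing object, which gets $-B(|\mathrm{Out}|-1)$.

By the choice of the lengths of the $h_i$, the first coordinate of an object equals $Z$ times its tag, plus a multiple of $Y$, plus a remainder. The absolute values of the remainders add up to $O(NV)=o(Z)$. Those of the tag terms add up to $O(NBZ)=o(Y)$.

A perfect sample has sum zero, so its tags add up to zero. The tags from In contribute less than $B$ in absolute value, and those from Out contribute a multiple of $B$. Hence both contributions vanish. It follows that the sample contains all or none of In, and all or none of Out.

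Since $N_0<n<N-N_0$, a perfect sample of size $n$ contains exactly one of these two sets. If $P\ge3$, then $|\mathrm{Out}|>n$, so it contains In. If $P=2$ and it contains Out, then its complement is a perfect sample that contains In. ∎

### G. Conclusion

We have constructed one population for each target. By (6) and $S\ge(1-\eta)KL$, the whole construction takes time $O(2^{2\eta m})$. For large $m$, each population satisfies
$$N=2^{o(m)},\qquad 2^{\Omega(m)}\le W\le2^{(1+2\eta)m/K}.\tag{9}$$
By Lemmas 3 and 4 and Subsection E, $f$ has a Boolean zero if and only if one of these populations has a perfect sample of size $N/P$.

An algorithm with running time $N^{O(1)}W^\kappa$ checks all of them in time
$$2^{(2\eta+(1+2\eta)\kappa/K+o(1))m}.$$
Since $\eta$ can be arbitrarily small, Proposition 2 is proven.

For Proposition 3, note that an optimal sample for any $\rho$ is perfect whenever a perfect sample exists, and that perfection is easy to check. So it remains to reduce satisfiability to low-degree equations.

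We use Schuler's width reduction [15]. Let the formula have $s\le2^{m^{1/20}}$ clauses, each on distinct variables. While some clause has more than $q$ literals, take $q$ of them and branch: either shorten the clause to these literals, or set all of them to false. A path has at most $s$ steps of the first kind and at most $m/q$ of the second. So we get at most $(s+m+1)^{m/q}=2^{o(m)}$ formulas of width at most $q$, one of which is satisfiable if and only if the original formula is.

After repeated clauses are removed, the number of violated clauses of such a formula is a multilinear polynomial of degree at most $q$. Its coefficients are bounded by $(2m+1)^q\le m^{2q}$. Thus, by Proposition 2, any $\kappa<K$ contradicts the CNF hypothesis. Proposition 3 is proven.

*Comment.* Proposition 2 applies beyond CNF formulas. By [5], in the algorithmic form used in [17], a polynomial-size $\mathrm{ACC}^0$ circuit can be rewritten, in quasi-polynomial time, as a symmetric function of quasi-polynomially many conjunctions of polylogarithmic width. Each accepted number of true conjunctions gives one low-degree equation. So an exponent $\kappa<K$ would yield a single $c<1$ such that satisfiability of polynomial-size $\mathrm{ACC}^0$ circuits, of every fixed depth and modulus, can be decided in time $O(2^{cm})$.

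## V. Auxiliary results

### A. Motivations

Hardness hypotheses can turn out to be false, so it is useful to have a bound that needs none. The graph from Subsection IV.A describes the perfect samples by a linear program with $N^{O(1)}W^K$ inequalities. Could a different choice of auxiliary variables give a much smaller program? We show that it cannot.

### B. Definitions

**Definition 7.** *A* linear description *of the perfect samples of size $n$ is a system of linear equations and non-strict linear inequalities, in variables $\xi_1,\ldots,\xi_N$ and any number of auxiliary real variables, with the following property: the projection of its solution set onto $(\xi_1,\ldots,\xi_N)$ is the convex hull of the indicator vectors of these samples. Its* size *is the number of inequalities.*

*Comment.* The coefficients may be arbitrary real numbers, and the time needed to find them is not restricted.

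### C. Results

**Proposition 4.** *For every population and every $n$, the perfect samples of size $n$ have a linear description of size $N^{O(1)}W^K$.*

**Proposition 5.** *For every $\varepsilon>0$, there are populations with arbitrarily large $W$ and with $N\le W^\varepsilon$ for which every linear description of the perfect samples of size $N/P$ has size at least $W^{K-\varepsilon}$.*

### D. Proof of Propositions 4 and 5

For Proposition 4, take the unit flows from the initial state to the perfect final state in the graph of Subsection IV.A. They are the convex combinations of paths. Let $\xi_i$ be the total flow on the edges that select object $i$.

For Proposition 5, we use the covering argument of Yannakakis [18] and apply it, as in [8], to squares of polynomials. The *support* of a polynomial is the set of points of $\{0,1\}^m$ at which it is non-zero.

**Lemma 5.** *Let $\mathcal F$ be a family of subsets of $\{0,1\}^m$. If the support of every polynomial of degree at most $q/2$ is a union of members of $\mathcal F$, then $|\mathcal F|\ge2^{m-o(m)}$.*

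*Proof.* We may assume that $|\mathcal F|\le2^m$. A Hamming ball of radius $m^{19/20}$ has $b=2^{o(m)}$ points. Call a member of $\mathcal F$ *large* if it has more than $m^3b$ points.

Let $h$ be the sum of $4m^2$ independent random terms. For each term, draw $\lfloor q/2\rfloor$ coordinates uniformly and independently, and take a uniformly random function from these coordinates to $\{-1,1\}$. Then $h$ has degree at most $q/2$.

Fix a large member. In it, choose greedily $m^3$ points at pairwise distances greater than $m^{19/20}$. Call a term *bad* if its coordinates fail to distinguish some two of these points. This has probability at most
$$m^6\big(1-m^{-1/20}\big)^{\lfloor q/2\rfloor}=\exp\big(-\Omega(m^{1/20})\big).$$
So the probability of having $m$ or more bad terms is at most $\big(4m^2\exp(-\Omega(m^{1/20}))\big)^m\le4^{-m}$.

Suppose that there are fewer than $m$ bad terms. Condition on all the coordinates and on the bad functions. The values of the other terms at our $m^3$ points are independent uniform signs. At each point, $h$ vanishes when a sum of $\Theta(m^2)$ signs takes one given value, which has the right parity and absolute value below $m$. By Stirling's formula, this has probability $\Omega(1/m)$, independently for different points. So the probability that $h$ vanishes at none of them is $\exp(-\Omega(m^2))$.

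By the union bound, with probability $1-o(1)$ the support of $h$ contains no large member. Also, $h$ vanishes at each fixed point with probability $O(1/m)$. So, by Markov's inequality, with probability $1-o(1)$ its support has at least $2^{m-1}$ points. Taking an $h$ with both properties, we get $|\mathcal F|\ge2^{m-1}/(m^3b)$. ∎

Now apply the reduction of Section IV to the zero polynomial. We get $O(2^{2\eta m})$ populations that satisfy (9). Suppose that each has a linear description of size at most $s$. Add to each description the equations $\xi_i=1$ for $i\in\mathrm{In}$. It now describes the convex hull of the perfect samples of the form $J\cup\mathrm{In}$.

By Lemma 3, each such sample encodes a point $y\in\{0,1\}^m$, and each point is encoded in at least one population. For every $y$, fix one such population, one sample that encodes $y$, and one solution of the linear system that projects to this sample. Let $\mathcal F$ contain, for each population:

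- the set of all points $y$ assigned to it;
- for each of its inequalities, the set of those of these points at whose solution the inequality is strict.

Then $|\mathcal F|=O(2^{2\eta m}(s+1))$.

Let $h$ have degree at most $q/2$. On our samples, a monomial $\prod_{i\in\Gamma}y_i$ with $|\Gamma|\le q$ equals the sum of $\xi_o$ over the options in the group of $\Gamma$ whose recovered variables are all 1. So $h(y)^2$ is given by a linear function of $\xi$, and this function is non-negative on the solution set of each system.

By Farkas' lemma, on each non-empty solution set, this function is a non-negative constant plus a non-negative combination of the slacks of the inequalities. It is therefore positive exactly where one of these terms is positive. Hence the support of $h$ is a union of members of $\mathcal F$.

Lemma 5 now gives $s\ge2^{(1-2\eta-o(1))m}$. For small $\eta$ and large $m$, it follows from (9) that one of the populations needs at least $W^{K-\varepsilon}$ inequalities and has $N\le W^\varepsilon$. Proposition 5 is proven.

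## VI. Conclusions

NP-hardness shows that selecting a representative sample is difficult when the data have many digits. It does not show how the difficulty depends on the statistics that we want to preserve.

We have determined this dependence for exact matching of any fixed list of moments that includes the means, up to factors polynomial in the population size. Each moment adds its order to the exponent of the range $W$, even when all the moments belong to one characteristic. For general algorithms, this holds under the CNF hypothesis. For exact linear descriptions, it holds unconditionally.
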